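# A short proof of the squared error expansion for local polynomial regression with group testing data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Meister (2011) estimated a conditional probability from randomly pooled binary tests by a local polynomial method, and gave an expansion of the pointwise squared error. We give a short, self-contained proof for every polynomial degree and for unequal groups. The assumptions are theirs: bounded group sizes, a bounded covariate density, and the usual smoothness, kernel and bandwidth conditions. After a suitable centring, only the mean and variance of one vector have to be calculated, and no expansion or convergence rate is needed for the design matrix. We obtain the published statement whenever the leading bias is nonzero or the bandwidth does not oversmooth. In the remaining case that statement can fail, as we show by example, and we prove it with the usual additive bias remainder.

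**Keywords:** asymptotic bias; binary regression; local polynomial estimator; orthogonal polynomial; pooled data.

**AMS subject classification:** 62G08

## 1 Introduction

We study the accuracy with which a prevalence curve $p(x)=P(Y=1|X=x)$ can be estimated when the covariate $X$ is recorded for every individual, but the status $Y$ is tested only in pools. Such designs go back to Dorfman (1943). For randomly formed pools, Delaigle and Meister (2011) proposed smoothing the pool results against the individual covariates and then rescaling. Their Theorem 3.1 identifies the bias and variance components of the squared error of this estimator.

Later work includes Delaigle and Hall (2012) on homogeneous pools, Delaigle et al. (2014) on weighting by group size, and Wang et al. (2020) on pooled continuous responses. Shimizu (2024) treats kernel regression for clustered data. However, he assumes that the mean of a response, given all the covariates in its cluster, depends only on its own covariate, and pooled tests do not have this property.

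The classical analysis of local polynomials (Ruppert and Wand, 1994; Fan and Gijbels, 1996) expands the empirical moments and, for even degree, the inverse of the design matrix. With pooled data one must also handle dependence and a maximum likelihood estimator, and then square the resulting expansion. Our proof is shortened by three observations.

1. Centring the responses at a slightly modified Taylor polynomial gives the bias for odd and even degrees from one integral. The design matrix then only has to converge in probability.
2. The likelihood equation factorises, which gives the rate $N^{-1/2}$ without a consistency argument or an expansion of the score.
3. Truncating the remainder of a first order approximation gives the result for the squared error, so no higher order terms have to be followed.

The other ingredients are known. The conditional mean (2.1) is from Delaigle and Meister (2011). Writing the error as an inverse design matrix times a residual vector is standard; see for example Masry and Fan (1997). So is the negligibility of covariances within bounded clusters; see Lin and Carroll (2000) and Shimizu (2024). Orthogonal polynomials have also been used in local fitting, for example by Sidorenko and Riedel (2018). We did not have access to the online supplement containing the original proof, so our comparison is with the classical route just described. None of the results of these papers is assumed below.

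Section 2 recalls the estimator and Section 3 states the theorem. Section 4 examines two points where the published formulation needs care. The proofs are in the appendix.

## 2 Model and methodology

There are $J$ groups, of sizes $n_1,\dots,n_J$, and $N=\sum_j n_j$ individuals. The pairs $(X_{i,j},Y_{i,j})$ are i.i.d., $X_{i,j}$ has density $f_X$, and $Y_{i,j}\in\{0,1\}$ has conditional mean $p(X_{i,j})$, where $p:\mathbb R\to[0,1]$. The data are the covariates and the indicators $Z_j^*=\prod_{i}(1-Y_{i,j})$ of a negative pool.

Put $q=E\{1-p(X_{1,1})\}$. Independence gives
$$
EZ_j^*=q^{n_j},\qquad E(Z_j^*|X_{i,j}=t)=q^{n_j-1}\{1-p(t)\}. \tag{2.1}
$$
The average of the second expression over all $N$ individuals is
$$
g(t)=c\{1-p(t)\},\qquad\text{where } c=M/N,\quad M=\sum_j n_jq^{n_j-1}.
$$

To estimate $g(x)$, choose a degree $\ell\ge0$, a kernel $K$ and a bandwidth $h$. Let $\mathbf v(u)=(1,u,\dots,u^\ell)^T$ and $\mathbf e_0=\mathbf v(0)$. For a scalar, vector or matrix valued function $\psi(u,z)$, write
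$$
\mathbb A\psi=\frac1{Nh}\sum_{j=1}^J\sum_{i=1}^{n_j}\psi(U_{i,j},Z_j^*),\qquad U_{i,j}=\frac{X_{i,j}-x}{h}.
$$
The local polynomial estimator is
$$
\widehat g(x)=\mathbf e_0^T\widehat{\mathbf S}^{-1}\widehat{\mathbf T},\qquad 
\widehat{\mathbf S}=\mathbb A(\mathbf v\mathbf v^TK),\qquad \widehat{\mathbf T}=\mathbb A(z\,\mathbf vK).
$$
Delaigle and Meister use powers of $-U_{i,j}$. This changes the signs of the odd fitted coefficients and leaves $\widehat g(x)$ unchanged.

To estimate $c$, let $\widehat\mu_Z^*=N^{-1}\sum_jn_jZ_j^*$, which has mean $qc$. Let $\widehat q\in[0,1]$ solve the likelihood equation
$$
\sum_{j=1}^J w_{n_j}(t)\,(Z_j^*-t^{n_j})=0,\qquad w_n(t)=\frac{n}{1+t+\dots+t^{n-1}}. \tag{2.2}
$$
A root exists because the left side is nonnegative at $0$ and nonpositive at $1$; we shall not need uniqueness. The estimator of $p(x)$ is
$$
\widehat p(x)=1-\widehat q\,\widehat g(x)/\widehat\mu_Z^*. \tag{2.3}
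$$
It may be given any value when $\widehat{\mathbf S}$ is singular or $\widehat\mu_Z^*=0$. The proof shows that the probability of this event tends to zero.

## 3 Asymptotic properties

Fix $x$ and let $N\to\infty$. Set $r=\ell+1$ for odd $\ell$ and $r=\ell+2$ for even $\ell$. We work under the assumptions of Delaigle and Meister (2011).

**Condition A**

(A1) $q>0$ and $m=\sup_jn_j<\infty$.

(A2) $f_X$ is bounded and $f_X(x)>0$. Near $x$, $f_X$ is continuous, and is continuously differentiable if $\ell$ is even.

(A3) Near $x$, $p$ has at least $r$ bounded and continuous derivatives.

(A4) $K$ is a bounded, continuous, symmetric density with a finite moment of order $2\ell+4$.

(A5) $h\to0$ and $Nh\to\infty$.

Boundedness in (A2) is understood on the whole line; see Section 4.2. Define
$$
\mathbf S=\int\mathbf v\mathbf v^TK,\quad \mathbf S^*=\int\mathbf v\mathbf v^TK^2,\quad \widetilde{\mathbf S}=\int u\,\mathbf v\mathbf v^TK,\quad
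\boldsymbol\mu=\int u^{\ell+1}\mathbf vK,\quad \widetilde{\boldsymbol\mu}=\int u^{\ell+2}\mathbf vK,
$$
where all integrals are with respect to $u$. Both $\mathbf S$ and $\mathbf S^*$ are positive definite, since $K$ is positive on an interval. With $\gamma_k=g^{(k)}(x)/k!$, the variance and bias terms of Delaigle and Meister are
$$
V(x)=\frac{g(x)-g^2(x)}{Nhf_X(x)}\,\mathbf e_0^T\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}\mathbf e_0,\qquad B(x)=h^r\,\mathbf e_0^T\mathbf S^{-1}\mathbf b,
$$
where
$$
\mathbf b=\begin{cases}
\gamma_{\ell+1}\,\boldsymbol\mu&\text{if $\ell$ is odd},\\[1mm]
\gamma_{\ell+2}\,\widetilde{\boldsymbol\mu}+\gamma_{\ell+1}\dfrac{f_X'(x)}{f_X(x)}\big(\widetilde{\boldsymbol\mu}-\widetilde{\mathbf S}\mathbf S^{-1}\boldsymbol\mu\big)&\text{if $\ell$ is even}.
\end{cases}
$$
Note that $B(x)$ is a fixed multiple of $ch^r$, and that $q^{m-1}\le c\le1$.

**Theorem 3.1.** *Under Condition A, there is a nonnegative random variable $\mathrm{ASE}_P(x)$ such that*
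$$
|\widehat p(x)-p(x)|^2=\mathrm{ASE}_P(x)+O_P(N^{-1}h^{-1/2}) \tag{3.1}
$$
*and*
$$
E\{\mathrm{ASE}_P(x)\}=N^2M^{-2}\{V(x)+B^2(x)\}\{1+o(1)\}+o(h^{2r}). \tag{3.2}
$$
*The term $o(h^{2r})$ can be omitted if $B(x)\ne0$, and also if $h^{2r}=O\{V(x)\}$.*

The published theorem allows a further remainder $O_P\{(Nh)^{-3/2}\}$ in (3.1), which we do not need. It does not display the term $o(h^{2r})$ in (3.2). That term matters only when the leading bias vanishes and the bandwidth oversmooths, in the sense that $h^{2r}\ne O\{V(x)\}$. Section 4.1 shows that it cannot then be dropped in general.

As in the original statement, $\mathrm{ASE}_P(x)$ is specified only through these properties. We construct it from the representation
$$
\widehat p(x)-p(x)=-(N/M)L+o_P(\rho),\qquad \rho^2=V(x)+h^{2r}+N^{-1}h^{-1/2}, \tag{3.3}
$$
where $L$ is an explicit kernel average satisfying
$$
EL=B(x)+o(h^r),\qquad \operatorname{var}L=V(x)\{1+o(1)\}+O(N^{-1}). \tag{3.4}
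$$
If $0<p(x)<1$, our $\mathrm{ASE}_P(x)$ equals the actual squared error with probability tending to one. The theorem also covers $p(x)\in\{0,1\}$, where $V(x)$ may vanish.

## 4 Extensions and limitations

The claims in this section are verified in Appendix B. They play no part in the proof of Theorem 3.1.

### 4.1 Vanishing leading bias

Take $\ell=1$, $n_j\equiv1$, $x=0$, $X$ uniform on $[-1,1]$ and $K(u)=\frac34(1-u^2)_+$. Let $h=N^{-a}$ with $0<a<1/5$, choose $s>2$ with $a(2s+1)<1$, and put $p(t)=(1+|t|^s)/2$ on $[-1,1]$. Condition A holds and $B(0)=0$, but
$$
\widehat p(0)-p(0)=\tfrac12h^s\int|u|^sK(u)\,du\;\{1+o_P(1)\}. \tag{4.1}
$$
By Markov's inequality, the published statement would make the squared error $O_P\{(Nh)^{-1}\}$. This contradicts (4.1), because $Nh^{2s+1}\to\infty$. For $1/5\le a<1$, on the other hand, the last sentence of Theorem 3.1 applies.

### 4.2 Density bounded only near $x$

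The wording of the original (A2) could also be read as requiring boundedness only near $x$. Theorem 3.1 remains true under that reading if $K(u)=O(|u|^{-2\ell-4})$ as $|u|\to\infty$, which covers Gaussian and compactly supported kernels. For a general kernel satisfying (A4), local boundedness does not even ensure consistency. This is why we use the global reading.

## 5 Conclusion

Under Condition A, the squared error expansion follows from the first two moments of one residual vector. Averaging over individuals turns the pooled model into a binary regression with curve $g$. Dependence within pools changes the variance by $O(N^{-1})$, and estimating the scale factor changes the estimator by $O_P(N^{-1/2})$.

## Appendix A: Proof of Theorem 3.1

Write $f=f_X$, $V=V(x)$ and $B=B(x)$, and assume that $h\le1$. The letter $C$ denotes constants not depending on $N$ or $u$. By (A5), $\rho\to0$ and $N^{-1/2}=o(\rho)$.

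### A.1 Moments of kernel averages

Suppose that $|\psi(u,z)|\le\Psi(u)$ with $\Psi$ integrable. Conditioning each summand on its own covariate and using (2.1), we get
$$
E\,\mathbb A\psi=\int\big[g(x+hu)\psi(u,1)+\{1-g(x+hu)\}\psi(u,0)\big]f(x+hu)\,du. \tag{A.1}
$$
Applied to $|\psi|$, this shows that $E|\mathbb A\psi|\le C\int\Psi$.

If $\psi$ is scalar and $\Psi$ is also square integrable, then
$$
\big|\operatorname{var}(\mathbb A\psi)-(Nh)^{-1}E\,\mathbb A(\psi^2)\big|\le CN^{-1}\Big(\int\Psi\Big)^2. \tag{A.2}
$$
To see this, write $\psi_{ij}=\psi(U_{i,j},Z_j^*)$. Since the groups are independent,
$$
\operatorname{var}\sum_{i,j}\psi_{ij}-\sum_{i,j}E\psi_{ij}^2=\sum_j\Big\{\sum_{i\ne k}E(\psi_{ij}\psi_{kj})-\sum_{i,k}E\psi_{ij}\,E\psi_{kj}\Big\}.
$$
The right side has at most $2mN$ terms. Since the covariates are independent, each is bounded in absolute value by $\{E\Psi(U_{1,1})\}^2\le Ch^2(\int\Psi)^2$. Dividing by $(Nh)^2$ gives (A.2).

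Now split each entry $\mathbb A(u^kK)$ of $\widehat{\mathbf S}$ at $|u|=t$, with $t$ fixed. By (A.1) and (A.2), the inner part converges in probability to $f(x)\int_{|u|\le t}u^kK$. The outer part has absolute mean at most $C\int_{|u|>t}|u|^kK$, which tends to zero as $t\to\infty$. Hence
$$
\widehat{\mathbf S}\to f(x)\mathbf S\quad\text{in probability}. \tag{A.3}
$$

### A.2 Centring and bias

By Taylor's theorem and the boundedness of $g$,
$$
g(x+t)=\sum_{k<r}\gamma_kt^k+t^rR(t)\qquad\text{for all }t\in\mathbb R,
$$
where $R$ is bounded and $R(t)\to\gamma_r$ as $t\to0$. These properties are uniform in $N$, because $g$ depends on $N$ only through the factor $c\le1$.

For odd $\ell$, put $\pi=0$. For even $\ell$, put
$$
\pi(u)=u^{\ell+1}-\mathbf v(u)^T\mathbf S^{-1}\boldsymbol\mu .
$$
This is the unique monic polynomial of degree $\ell+1$ with $\int\pi\,\mathbf vK=0$. By the symmetry of $K$, the polynomial $-\pi(-u)$ has the same properties, so $\pi$ is odd and $\pi(0)=0$.

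We centre the responses at
$$
Q(u)=\sum_{k<r}\gamma_k(hu)^k-\gamma_{r-1}h^{r-1}\pi(u).
$$
For even $\ell$ the terms of degree $\ell+1$ cancel. Thus, for either parity,
$$
Q(u)=g(x)+\sum_{k=1}^{\ell}a_k(hu)^k,\qquad\text{with } a_k=O(1). \tag{A.4}
$$
Let $\mathbf W=\mathbb A\{(z-Q)\mathbf vK\}$. Writing $Q=\mathbf v^T\boldsymbol\theta$, we have $\mathbf W=\widehat{\mathbf T}-\widehat{\mathbf S}\boldsymbol\theta$ and $\mathbf e_0^T\boldsymbol\theta=g(x)$. Therefore
$$
\widehat g(x)-g(x)=\mathbf e_0^T\widehat{\mathbf S}^{-1}\mathbf W. \tag{A.5}
$$

Since $g(x+hu)-Q(u)=(hu)^rR(hu)+\gamma_{r-1}h^{r-1}\pi(u)$ and $\int\pi\,\mathbf vK=0$, formula (A.1) gives
$$
h^{-r}E\mathbf W=\int\Big\{u^rR(hu)f(x+hu)+\gamma_{r-1}\pi(u)\frac{f(x+hu)-f(x)}h\Big\}\mathbf v(u)K(u)\,du .
$$
The second term is present only for even $\ell$. In that case $f$ is bounded and differentiable at $x$, so $|f(x+t)-f(x)|\le C|t|$ for all $t$. The integrand is therefore dominated by $C(1+|u|)^{\ell+r}K(u)$, which is integrable by (A4). For even $\ell$ we also have $\int u\pi\,\mathbf vK=\widetilde{\boldsymbol\mu}-\widetilde{\mathbf S}\mathbf S^{-1}\boldsymbol\mu$. Dominated convergence now yields, for either parity,
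$$
E\mathbf W=h^r\{f(x)\mathbf b+o(1)\}. \tag{A.6}
$$

### A.3 Variance

Write $\mathbf W=\mathbf W_1+\mathbf W_2$, where $\mathbf W_1$ contains the terms with $|hU_{i,j}|\le1$. For $|hu|>1$, (A.4) gives $|z-Q(u)|\le C|hu|^r$, so
$$
E|\mathbf W_2|\le Ch^r\int_{|u|>1/h}|u|^{\ell+r}K(u)\,du=o(h^r). \tag{A.7}
$$

For $|hu|\le1$, both $g(x+hu)$ and $Q(u)$ lie within $Ch|u|$ of $g(x)$. Uniformly on this range, it follows that
$$
g(x+hu)\{1-Q(u)\}^2+\{1-g(x+hu)\}Q^2(u)=g(x)-g^2(x)+O(h|u|).
$$
Fix a vector $\mathbf d$ and take $\psi=(z-Q)\,\mathbf d^T\mathbf v\,K\,1\{|hu|\le1\}$, with envelope $\Psi=C(1+|u|)^\ell K$. By (A4), $\int(1+|u|)^{2\ell+1}K^2<\infty$. Hence (A.1), (A.2) and dominated convergence give
$$
\operatorname{var}(\mathbf d^T\mathbf W_1)=\frac{g(x)-g^2(x)}{Nh}\big\{f(x)\,\mathbf d^T\mathbf S^*\mathbf d+o(1)\big\}+O(N^{-1}). \tag{A.8}
$$

Define $L=\mathbf e_0^T\mathbf S^{-1}\mathbf W_1/f(x)$. Then (A.6)–(A.8) give (3.4), and also $E|\mathbf W_1|^2=O(\rho^2)$. Combining the latter with (A.3), (A.5) and (A.7), we obtain
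$$
\widehat g(x)-g(x)=L+o_P(\rho). \tag{A.9}
$$

### A.4 The scale factor

Let $\widehat w_n=w_n(\widehat q)$, so that $1\le\widehat w_n\le n$. Rearranging (2.2) and factorising $\widehat q^{\,n}-q^n$ gives
$$
(\widehat q-q)\sum_{j=1}^J\widehat w_{n_j}\sum_{k=0}^{n_j-1}\widehat q^{\,k}q^{n_j-1-k}
=\sum_{n=1}^m\widehat w_n\sum_{j:\,n_j=n}(Z_j^*-q^n).
$$
Keeping only the terms with $k=0$, we see that the multiplier of $\widehat q-q$ is at least $Jq^{m-1}\ge Nq^{m-1}/m$. Each of the $m$ inner sums on the right has mean zero and variance at most $N$. Thus $\widehat q-q=O_P(N^{-1/2})$.

Moreover, $\widehat\mu_Z^*$ has mean $qc\ge q^m$ and variance at most $m/N$, so $\widehat q/\widehat\mu_Z^*=c^{-1}+O_P(N^{-1/2})$. Since $p(x)=1-g(x)/c$, and $\widehat g(x)=O_P(1)$ by (A.9), we conclude that
$$
\widehat p(x)-p(x)=-c^{-1}L+\Delta,\qquad\Delta=o_P(\rho).
$$
This is (3.3).

### A.5 The squared error

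Put $\Delta_0=\Delta\,1\{|\Delta|\le\rho\}$ and $G=(-c^{-1}L+\Delta_0)^2$. With probability tending to one, $G=|\widehat p(x)-p(x)|^2$. The variable $\Delta_0/\rho$ is bounded and tends to zero in probability, so $E\Delta_0^2=o(\rho^2)$. By (3.4) and the Cauchy–Schwarz inequality,
$$
EG=c^{-2}(V+B^2)+o(\rho^2).
$$

For those $N$ with $V+h^{2r}\ge N^{-1}h^{-1/2}$, take $\mathrm{ASE}_P(x)=G$. Here $\rho^2\le2(V+h^{2r})$, so (3.1) and (3.2) hold. If $0<p(x)<1$, then $V\asymp(Nh)^{-1}$ and this case covers all large $N$.

For any other $N$, take $\mathrm{ASE}_P(x)=c^{-2}(V+B^2)$, which satisfies (3.2). Here $\rho^2\le2N^{-1}h^{-1/2}$. Both this constant and the squared error are $O_P(\rho^2)$, so (3.1) holds too.

Finally, if $B\neq0$ or $h^{2r}=O(V)$, then $h^{2r}=O(V+B^2)$, and the term $o(h^{2r})$ is absorbed by the factor $1+o(1)$. ∎

## Appendix B: Details for Section 4

### B.1 Proof of (4.1)

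Here $\widehat q=\widehat\mu_Z^*$, so $\widehat p=1-\widehat g$. Also $Q\equiv1/2$, $f(0)=1/2$ and $\mathbf e_0^T\mathbf S^{-1}\mathbf e_0=1$. By (A.1),
$$
E\mathbf W=-\tfrac14h^s\Big(\int|u|^sK\Big)\mathbf e_0 .
$$
By (A.2), the coordinates of $\mathbf W$ have variance $O\{(Nh)^{-1}\}=o(h^{2s})$. Now (4.1) follows from (A.3) and (A.5).

### B.2 Locally bounded densities

Suppose that $f$ is bounded on $I=[x-\delta,x+\delta]$ and that $K(u)=O(|u|^{-2\ell-4})$. The observations outside $I$ contribute at most $Ch^{-1}\sup_{|u|>\delta/h}|u|^{2\ell}K(u)=O(h^3)$ to each entry of $\widehat{\mathbf S}$. By (A.4), they contribute $O(h^{\ell+3})=o(h^r)$ to $\mathbf W$. After discarding these terms, Sections A.1–A.3 apply with $f1_I$ in place of $f$. Sections A.4 and A.5 are unchanged.

To see that (A4) alone is not enough, take $\ell=0$, $n_j\equiv1$ and $x=0$. With $\Lambda(u)=(1-|u|)_+$, let
$$
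K(u)\propto\Lambda(u)+\sum_{k\ge1}\Lambda\{2^{6k}(|u|-2^k)\},\qquad f(t)\propto|t-1|^{-7/8}\,1\{-1\le t\le2\}.
$$
This kernel satisfies (A4). Let $p$ be smooth, with $p(0)=1/2$ and $p=1$ on $[1/2,\infty)$. Let $h$ satisfy (A5) and take values among the powers of $1/2$.

Only covariates below $1/2$ contribute to the numerator $\sum_jZ_j^*K(X_{1,j}/h)$ of $\widehat g(0)$, so it is $O_P(Nh)$. The denominator $\sum_jK(X_{1,j}/h)$ is at least a constant times the number of covariates within $h^7/2$ of $1$. That number is binomial with mean of order $Nh^{7/8}\to\infty$. Hence $\widehat g(0)=O_P(h^{1/8})$, and $\widehat p(0)\to1\ne p(0)$ in probability.
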